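# Learning shallow quantum circuits with an optimal number of queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liu, Broughton, Kim, Anshu, Landau and McClean showed that an unknown $n$-qubit constant-depth circuit can be learned to diamond distance $\varepsilon$ from $O(n^2\log n/\varepsilon^2)$ queries. The degree of their polynomial running time grows exponentially with the depth. We determine the query complexity of this problem. It is $\Theta(n\log n/\varepsilon)$ when the architecture is unknown, and $\Theta(n/\varepsilon)$ on a known bounded-degree graph. Our algorithms use neither inverse nor controlled queries, and run in time $\widetilde O(n^2/\varepsilon)$ at every constant depth. The lower bounds hold at depth one, even with inverse and controlled queries. The algorithms use the current estimate as an approximate inverse, which amplifies all local errors in parallel. The $n\log n/\varepsilon$ lower bound comes from an entropy-like progress measure built from Jucys–Murphy elements.

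## 1 Introduction

How many times must a shallow quantum circuit be run before we can reproduce its action on every input? Huang et al. [1] gave the first efficient algorithm for this task. For a depth-$d$ circuit $U$ of unknown architecture, with $d$ constant, their main theorem uses $O(n^2\log n/\varepsilon^2)$ queries and time $n^{O(2^d)}/\varepsilon^2$. Both the factor $n^2$ and the factor $\varepsilon^{-2}$ come from estimating local observables to accuracy $\varepsilon/n$ by sampling. We improve both quadratically, remove the depth from the exponent of $n$, and prove that the resulting query bound is optimal.

**Theorem (Summary of main results).** *The query complexity of learning an $n$-qubit constant-depth circuit to diamond distance $\varepsilon$ is (1) $\Theta(n\log n/\varepsilon)$ if the architecture is unknown, and (2) $\Theta(n/\varepsilon)$ if the gates lie on a known bounded-degree graph. Both bounds are attained in time $\widetilde O(n^2/\varepsilon)$ with queries to $U$ alone.*

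There are two difficulties. For the upper bound, an interaction of strength $\varepsilon/n$ matters and may join any two qubits. It must be amplified before it can be located, and without access to $U^\dagger$. For the lower bound, the Heisenberg limit gives $\Omega(n/\varepsilon)$ and counting architectures gives $\Omega(\log n)$. We must show that these costs multiply, although the learner is allowed to get a constant fraction of the weak interactions wrong.

### 1.1 Background

**Learning shallow circuits.** The algorithm of [1] learns the observables $U^\dagger P_iU$ and sews them into a circuit for $U\otimes U^\dagger$. We use this sewing construction, and also their use of thresholding to control supports. Grewal and Liang [2] extended the approach to depth $O(\log\log n)$ and to other circuit classes. At constant depth they use $\mathrm{poly}(n)/\varepsilon$ queries, but they need both $U$ and $U^\dagger$. They ask whether the inverse can be avoided, and our results answer the shallow-circuit case of that question. He et al. [3] obtain $1/\varepsilon$ scaling without the inverse when $\varepsilon$ is exponentially small in $n$. Proper learning of random circuits [4, 5] and learning output states on lattices [6, 7] are separate problems that we do not treat.

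**Heisenberg-limited learning.** Improving an estimate by amplifying its residual is the basis of optimal unitary tomography [8] and of Hamiltonian learning with control [9]. Chen et al. [10] study when general channel tomography admits $1/\varepsilon$ scaling. The closest precedent for our algorithm is the Hamiltonian structure learner of Bakshi, Liu, Moitra and Tang [11]. It combines error halving, thresholding and a Goldreich–Levin search [12], and we follow that outline. It needs evolution under a fixed local Hamiltonian for a sufficiently short constant time, which a circuit oracle does not provide. Our Lemma 2 takes the place of that step.

**Lower bounds.** We track a progress measure on a superposition of oracles, as in the adversary method [13]. Our measure is motivated by bounds on the rate of change of entropy in a mixture [14, 15]. One step uses a joint spectral distribution in the manner of Nussbaum and Szkoła [16].

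### 1.2 Our results

A learner is *$T$-coherent* if it runs a sequence of adaptively chosen experiments, makes at most $T$ queries in each, and keeps only classical information between them. Taking $T=\infty$ imposes no restriction. In this subsection the success probability is $2/3$, $0<\varepsilon\le 1/12$, and $n$ is sufficiently large.

#### 1.2.1 Learning general shallow quantum circuits

**Theorem 1 (Unknown architecture; see Theorem 4 and Section 5.3).** *Fix $d\ge1$. A unitary $U$ generated by a depth-$d$ circuit with unknown architecture and any number of clean ancillas can be learned to diamond distance $\varepsilon$ with $O(n\log n/\varepsilon)$ queries to $U$, in time $\widetilde O(n^2/\varepsilon)$. The output is a constant-depth circuit on $2n$ qubits.*

*Every learner needs $\Omega(n\log n/\varepsilon)$ queries, even if $d=1$ and controlled $U$ and $U^\dagger$ are available.*

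The dependence on depth is a prefactor $2^{O(2^d)}$. The algorithm therefore takes polynomial time up to depth $\log_2\log_2n+O(1)$.

#### 1.2.2 Learning geometrically-local shallow quantum circuits

**Theorem 2 (Known geometry; see Theorem 5 and Proposition 1).** *For constant-depth circuits on a known bounded-degree graph, the $T$-coherent query complexity is*
$$\Theta\!\left(\frac n\varepsilon+\frac{n^2}{T\varepsilon^2}\right).$$

So the logarithm in Theorem 1 is exactly the cost of not knowing the architecture. Theorem 2 also shows that beating $n^2/\varepsilon^2$ requires more than one query per experiment.

#### 1.2.3 Learning with single-qubit operations

The improvement in the exponent of the running time does not require coherence.

**Theorem 3 (Single-query experiments; see Theorem 4).** *A constant-depth circuit of unknown architecture can be learned from $O(n^2\log n/\varepsilon^2)$ nonadaptive experiments, in classical time $\widetilde O(n^3/\varepsilon^2)$. Each experiment applies $U$ once to a product state and measures single qubits.*

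Here the product inputs are repeated and come in correlated pairs, whereas those of [1] are independent.

### 1.3 Discussion

**Higher depth.** A doubly exponential dependence on $d$ is unavoidable for $d=O(\log n)$. This follows by applying the search lower bound of [1, Section 7] to $2^{\Omega(d)}$ of the qubits.

**Remaining questions.** For unknown architecture and small $T$, our upper and lower bounds differ by up to a factor $\log n$. As in [1], the output uses $n$ ancillas and may be much deeper than $U$.

## 2 Technical overview

### 2.1 Amplifying local errors

Suppose every $O=U^\dagger P_iU$ is known to accuracy $\eta$. Sewing these estimates gives a shallow circuit $\hat V$. Running $\hat V$ backwards with maximally mixed ancillas gives a channel $\mathcal F$ that inverts $U$ locally. It may be far from the inverse in diamond distance, since $n\eta$ may be large.

We alternate $t$ queries with $t-1$ applications of $\mathcal F$ and then measure $P_i$. The observable measured on the input is
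$$\widetilde O+t(O-\widetilde O)+O(t^2\eta^2),$$
where $\widetilde O$ is the prediction of $\hat V$. A suitable sewing order makes $\widetilde O$ easy to compute. Taking $t$ to be a small multiple of $1/\eta$ raises the residual to constant size. Then $O(\log n)$ experiments reveal all its large coefficients, for all $i$ together, and we can halve $\eta$.

### 2.2 Limiting the rate at which an architecture is revealed

The hard instance is a layer of $ZZ$ rotations by an angle $\eta=\Theta(\varepsilon/n)$ along a hidden matching. We store the matching in a register, initially in uniform superposition. We then define an observable $\Gamma$ that measures how far this register is from being permutation symmetric.

The expectation of $\Gamma$ starts at $O(n)$. It must reach $\Omega(n\log n)$ if a constant fraction of the edges can be guessed. The main work is to show that one query changes it by $O(\eta n)$, although bounding the gates one at a time gives only $O(\eta n\log n)$.

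## 3 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\mathcal U(\rho)=U\rho U^\dagger$. As in the formal statements of [1], a channel $\hat{\mathcal E}$ has *error* $\|\hat{\mathcal E}-\mathcal U\|_\diamond$. For a Pauli string $Q$, $|Q|$ is the size of its support. Logarithms are natural unless a base is shown.

Circuits consist of arbitrary one- and two-qubit gates. Clean ancillas start and end in $|0\rangle$. Running time counts gates and arithmetic operations. Diagonalizing an operator, or synthesizing a unitary, on $O(k)$ qubits costs $2^{O(k)}$.

**Definition 1 (Light cones of width $k$).** Put $O_{i,P}=U^\dagger P_iU$ for $P\in\{X,Y,Z\}$. Sets $L_1,\dots,L_n\subseteq[n]$ are *light cones of width $k$* for $U$ if $\operatorname{supp}O_{i,P}\subseteq L_i$, each $|L_i|\le k$, and each qubit belongs to at most $k$ of the sets.

A depth-$d$ circuit with clean ancillas has light cones of width $2^d$, because backward and forward cones at most double in each layer. On a known bounded-degree graph, the balls of radius $d$ are known light cones of constant width.

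Join two sites $i,j$ when $L_i\cap L_j\ne\emptyset$, and let $\operatorname{dist}$ be the distance in the resulting graph. A ball of radius $r$ contains at most $k^{2r}$ sites.

**Fact 1 (Concentration; [17, Sections 2.7–2.8]).** A product of two random variables of subgaussian norm $O(1)$ has subexponential norm $O(1)$. For $0<a\le1$, the mean of $K$ independent copies of a variable of subexponential norm $O(1)$ is within $a$ of its expectation, except with probability $2e^{-\Omega(Ka^2)}$.

**Fact 2 (Jucys–Murphy elements; [18, 19]).** In the group algebra of the symmetric group $\mathfrak S_m$, the sums of transpositions $J_l=\sum_{j<l}(j\,l)$ commute. Every symmetric polynomial in $J_1,\dots,J_m$ is central.

## 4 Learning shallow quantum circuits from forward queries

### 4.1 Results

Let $n\ge2$, $\varepsilon,\delta\in(0,1)$, and $T\in\{1,2,\dots,\infty\}$. In both theorems the output is a circuit of depth $2^{O(k)}$ on $2n$ qubits. The learned channel is obtained by initializing the last $n$ qubits to $|0^n\rangle$ and discarding them at the end.

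**Theorem 4 (Unknown light cones).** *Suppose $U$ has light cones of width $k$, and only $k$ is known. There is a $T$-coherent learner that has error at most $\varepsilon$ with probability at least $1-\delta$, using*
$$N=2^{O(k)}\left(\frac n\varepsilon+\frac{n^2}{T\varepsilon^2}\right)\log\frac n\delta$$
*queries to $U$ and time $2^{O(k)}nN\log^2n$. For $T=1$ its experiments are nonadaptive and use only product inputs and single-qubit measurements.*

**Theorem 5 (Known light cones).** *If the sets $L_i$ are also known, there is a $T$-coherent learner that has error at most $\varepsilon$ with probability at least $2/3$, using*
$$N=2^{O(k)}\left(\frac n\varepsilon+\frac{n^2}{T\varepsilon^2}\right)$$
*queries to $U$ and time $2^{O(k)}nN$.*

### 4.2 Techniques

#### 4.2.1 Sewing an estimate

An *estimate* is a family of Hermitian operators $\hat O_{i,P}$ supported in $L_i$. Its error at site $i$ is
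$$e_i=\max_P\|\hat O_{i,P}-O_{i,P}\|.$$

Give each qubit $i$ an ancilla $i'$. Let $\mathsf S_i$ swap $i$ and $i'$, and put $\mathsf S=\prod_i\mathsf S_i$ and $K_i=L_i\cup\{i'\}$. Define
$$W_i=U^\dagger\mathsf S_iU=\tfrac12\Big(I+\sum_PO_{i,P}\otimes P_{i'}\Big),\qquad
\hat W_i=\operatorname{sgn}\Big[\tfrac12\Big(I+\sum_P\hat O_{i,P}\otimes P_{i'}\Big)\Big],$$
with $\operatorname{sgn}0=1$. Both are Hermitian involutions supported in $K_i$. The $W_i$ commute, and
$$\mathsf S\prod_iW_i=\mathsf S(U^\dagger\otimes I)\mathsf S(U\otimes I)=U\otimes U^\dagger.\tag{1}$$

The support of each $\hat W_i$ is known and meets fewer than $k^2$ of the others. Greedy coloring therefore splits $[n]$ into $k^2$ *color classes*, possibly empty, within which the $\hat W_i$ have disjoint supports. Let $\hat V=\mathsf S\prod_i\hat W_i$, with the classes applied one after another in any order. This circuit has depth $2^{O(k)}$.

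**Lemma 1 (Sewing; [1]).** *We have $\|\hat W_i-W_i\|\le3e_i$, and the channel defined by $\hat V$ has error at most $6\sum_ie_i$.*

*Proof.* The argument of $\operatorname{sgn}$ is within $3e_i/2$ of $W_i$. Its eigenvalues are thus within $3e_i/2$ of $\{\pm1\}$, so taking the sign moves it by at most $3e_i/2$. By (1) and telescoping, $\|\hat V-U\otimes U^\dagger\|\le3\sum_ie_i$. The diamond norm of the difference of the channels is at most twice this. ∎

#### 4.2.2 Amplification without the inverse

Let $\mathsf E$ be the normalized partial trace over the ancillas. It does not increase the operator norm. Operators on the system are extended by the identity on the ancillas.

Fix a color class, and choose the order in $\hat V$ so that this class acts first. Define
$$\mathcal F(\rho)=\operatorname{Tr}_{\rm anc}\big[\hat V^\dagger(\rho\otimes I/2^n)\hat V\big],\qquad
\Lambda_t=\mathcal U\circ(\mathcal F\circ\mathcal U)^{t-1}.$$
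The channel $\Lambda_t$ uses $t$ queries to $U$, with the ancillas reset to random basis states before each use of $\mathcal F$. We write $\Lambda_t^*$ for its adjoint. For $i$ in the chosen class, put
$$\widetilde O_{i,P}=\mathsf E(\hat W_iP_{i'}\hat W_i).$$
This operator is supported in $L_i$ and can be computed from the estimate in time $2^{O(k)}$.

**Lemma 2 (Local amplification).** *Let $i$ belong to the chosen class, and suppose $e_j\le\eta$ whenever $\operatorname{dist}(i,j)\le5$. Write $O=O_{i,P}$ and $\widetilde O=\widetilde O_{i,P}$. Then $\|O-\widetilde O\|\le6\eta$, and for every integer $t\ge1$,*
$$\left\|\frac{\Lambda_t^*(P_i)-\widetilde O}{t}-(O-\widetilde O)\right\|\le72k^{14}(t-1)\eta^2.$$

*Proof.* The first claim follows from $W_iP_{i'}W_i=O$ and Lemma 1.

Number the sites in sewing order. Put $W_{<j}=\prod_{l<j}W_l$ and $R_j=W_{<j}(W_j\hat W_j)W_{<j}$. Then
$$\hat V=(U\otimes U^\dagger)R,\qquad R=R_n\cdots R_1,\qquad\|R_j-I\|\le3e_j.$$
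Since the $W_l$ commute, those whose sets $K_l$ miss $K_j$ cancel in the definition of $R_j$. Hence
$$\operatorname{supp}R_j\subseteq\bigcup_{l:\operatorname{dist}(l,j)\le1}K_l.\tag{2}$$

The maximally mixed ancilla state is unitarily invariant, so $\mathcal F\circ\mathcal U(\rho)=\mathsf E(R^\dagger\rho R)$. The adjoint of this channel is $\mathcal R(X)=\mathsf E(RXR^\dagger)$.

Only $\hat W_i$ acts on $i'$, and the class of $i$ acts first. Therefore $\hat V^\dagger P_i\hat V=\hat W_iP_{i'}\hat W_i$. The left side also equals $R^\dagger OR$. We obtain
$$\Lambda_t^*(P_i)=\mathcal R^{t-1}(O),\qquad\widetilde O=\mathsf E(R^\dagger OR).\tag{3}$$

We expand both expressions to first order. For any unitary conjugations $\Phi_a=\mathrm{id}+\Delta_a$, telescoping twice gives
$$\Phi_p\cdots\Phi_1=\mathrm{id}+\sum_a\Delta_a+\sum_{a<b}\Phi_p\cdots\Phi_{b+1}\Delta_b\Delta_a.\tag{4}$$
Apply (4) to $q=t-1$ repetitions of $R_1,\dots,R_n$, each repetition having its own ancilla register.

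By (2), $\Delta_aO=0$ unless the site of gate $a$ is within distance $2$ of $i$. There are at most $qk^4$ such gates. For these, $\Delta_aO$ is supported on the sets $K_l$ with $\operatorname{dist}(i,l)\le3$. So $\Delta_b\Delta_aO=0$ unless the site of $b$ is within distance $5$ of $i$, which leaves at most $qk^{10}$ choices of $b$. All these $\Delta_a$ and $\Delta_b$ have norm at most $6\eta$, and the maps $\Phi$ are isometries.

Let $G=\mathsf E\sum_j(R_jOR_j^\dagger-O)$. Taking normalized traces over the $q$ ancilla registers gives
$$\|\mathcal R^q(O)-O-qG\|\le36k^{14}q^2\eta^2.\tag{5}$$

Next apply (4) to the single sequence $R_n^\dagger,\dots,R_1^\dagger$. The remainder is at most $36k^{14}\eta^2$ by the same count. If $\Delta_j$ and $\Delta_j'$ correspond to $R_j$ and $R_j^\dagger$, then $\Delta_j+\Delta_j'=-\Delta_j\Delta_j'$. Thus the first-order term is within $36k^4\eta^2$ of $-G$, and
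$$\|O-\widetilde O-G\|\le72k^{14}\eta^2.\tag{6}$$

By (3),
$$\Lambda_t^*(P_i)-\widetilde O-t(O-\widetilde O)=\big(\mathcal R^q(O)-O-qG\big)-q\big(O-\widetilde O-G\big).$$
By (5) and (6), this has norm at most $72k^{14}qt\eta^2$. ∎

#### 4.2.3 Finding large Pauli coefficients

An *evaluation* of an observable $D$ takes a product $\psi$ of single-qubit Pauli eigenstates. It returns a fresh random number $v$ with mean $\langle\psi|D|\psi\rangle$ that satisfies $\mathbb Ee^{\lambda(v-\mathbb Ev)}\le e^{\lambda^2/2}$ for all real $\lambda$.

The next lemma is a version of the Goldreich–Levin search in [11]. We include a proof for the noise model and parameters that we need.

**Lemma 3 (Coefficient search).** *Let $D=\sum_Qd_QQ$ be Hermitian with $\|D\|\le1$, and let $\gamma=4^{-k}/56$. Each of the following can be done with failure probability at most $\beta$, using inputs chosen independently of $D$.*

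*(a) Estimate every $d_Q$ with $|Q|\le k$ to within $\gamma$, with only $2^{O(k)}$ nonzero estimates. This takes $K=2^{O(k)}\log(n/\beta)$ evaluations and time $2^{O(k)}nK$.*

*(b) Given a set $L$ of at most $k$ qubits, estimate every $d_Q$ with $\operatorname{supp}Q\subseteq L$ to within $\gamma$. This takes $K=2^{O(k)}\log(2/\beta)$ evaluations and processing time $2^{O(k)}K$.*

*Proof.* Draw bases $b\in\{X,Y,Z\}^n$ and signs $x\in\{\pm1\}^n$ uniformly. Let $v$ be an evaluation at the corresponding product state $\psi_{b,x}$. Then
$$\mathbb E\big[3^{|Q|}v\,\langle\psi_{b,x}|Q|\psi_{b,x}\rangle\big]=d_Q.\tag{7}$$
After rescaling by $3^k$, Fact 1 and a union bound over $4^k$ strings prove (b).

For (a), also draw independent signs $z_j$ with $\Pr[z_j=1]=3/4$. Let $v'$ be an evaluation at $\psi_{b,xz}$. Set $u(1)=1/3$ and $u(-1)=-1$, so that
$$\mathbb Eu(z_j)=0,\qquad\mathbb Ez_j=\mathbb E[z_ju(z_j)]=\tfrac12.$$
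Averaging over $x$ and $b$ gives $\mathbb E[vv'\mid z]=\sum_Q3^{-|Q|}d_Q^2\prod_{j\in\operatorname{supp}Q}z_j$. Hence, for $S\subseteq[n]$,
$$w(S):=\mathbb E\Big[vv'\prod_{j\in S}u(z_j)\Big]=\sum_{Q:\,\operatorname{supp}Q\supseteq S}6^{-|Q|}d_Q^2.$$
In particular, $\sum_Sw(S)=\sum_Q3^{-|Q|}d_Q^2\le1$.

Put $\tau=6^{-k}\gamma^2$. Apply Fact 1 with a union bound over at most $2(3n+1)^k$ quantities. With probability $1-\beta$, every empirical mean $\hat w(S)$ with $|S|\le k$ is accurate to $\tau/4$, and every empirical mean in (7) with $|Q|\le k$ is accurate to $\gamma$. Assume this event.

We compute only a few of these means. Starting with the empty set, keep a set $S$ if $\hat w(S)\ge\tau/2$. Examine all one-element extensions of kept sets, up to size $k$. A kept set has $w(S)\ge\tau/4$, so at most $4/\tau=2^{O(k)}$ sets are kept. The search aborts if this number is exceeded.

Estimate $d_Q$ by (7) if $\operatorname{supp}Q$ is kept, and by zero otherwise. If $|Q|\le k$ and $|d_Q|\ge\gamma$, then every subset of $\operatorname{supp}Q$ has weight at least $\tau$, so $\operatorname{supp}Q$ is kept. This proves accuracy. The search computes $2^{O(k)}n$ empirical means, which proves the time bound. ∎

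#### 4.2.4 Halving the error

A *round* takes an estimate and parameters $\eta\le1$ and $\beta$. Set
$$c_k=\frac{4^{-k}}{576k^{14}},\qquad t=\min\{T,\lceil c_k/\eta\rceil\},\qquad\nu=\lceil(t\eta)^{-2}\rceil,\qquad\theta=\frac{4^{-k}\eta}4.$$
For each color class and each $P\in\{X,Y,Z\}$, do the following.

1. For every input $\psi$ required by Lemma 3, repeat this experiment $\nu$ times: prepare $\psi$, apply $\Lambda_t$, and measure every qubit in the basis $P$.
2. For each $i$ in the class, average the $\nu$ outcomes on qubit $i$, subtract $\langle\psi|\widetilde O_{i,P}|\psi\rangle$, and divide by $7t\eta$. Use the result as an evaluation of
$$D_{i,P}=\frac{\Lambda_t^*(P_i)-\widetilde O_{i,P}}{7t\eta}.$$
3. Obtain $\hat D_{i,P}=\sum_Q\hat d_QQ$ from Lemma 3(a), or from Lemma 3(b) with $L=L_i$ if the light cones are known.
4. Form $\widetilde O_{i,P}+7\eta\hat D_{i,P}$ and delete all Pauli coefficients of magnitude at most $\theta$.

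At the end of the round, the operators from step 4 replace the old estimate.

**Lemma 4 (One round).** *Suppose $e_j\le\eta$ for all $j$ within distance $5$ of $i$. With probability at least $1-3\beta$, the three new operators at $i$ are supported in $L_i$ and have error at most $\eta/2$. The round makes $O\big(k^2K(1/(c_k\eta)+1/(T\eta^2))\big)$ queries, with $K$ as in Lemma 3.*

*Proof.* Since $t-1\le c_k/\eta$, Lemma 2 gives
$$\|\widetilde O_{i,P}+7\eta D_{i,P}-O_{i,P}\|\le\theta/2,\qquad\|D_{i,P}\|\le\frac{6\eta+\theta/2}{7\eta}\le1.$$
By Hoeffding's lemma, the number produced in step 2 is subgaussian with variance parameter $1/(49t^2\eta^2\nu)\le1$. It has the correct mean, so it is an evaluation.

Suppose Lemma 3 succeeds for all three $P$. Because $7\eta\gamma=\theta/2$, every coefficient before deletion is within $\theta$ of the corresponding coefficient of $O_{i,P}$. Coefficients that should vanish are therefore deleted. The others number at most $4^k$, and each ends with error at most $2\theta$. The total error is at most $2\theta4^k=\eta/2$.

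Finally, $t\eta\le2$, so each input costs
$$t\nu\le\frac5{t\eta^2}\le\frac5{c_k\eta}+\frac5{T\eta^2}$$
queries. There are $3k^2K$ inputs. ∎

### 4.3 Learning general shallow circuits (Proof of Theorem 4)

Start from $\hat O_{i,P}=0$, which has $e_i=1$. Let $r_*=\lceil\log_2(6n/\varepsilon)\rceil$. Run rounds $r=0,\dots,r_*-1$ with
$$\eta_r=2^{-r},\qquad\beta_r=\frac{\delta\,2^{r-r_*}}{3n}.$$
Abort if the estimated supports ever violate the width bound $k$.

By Lemma 4 and a union bound, all rounds succeed at all sites with probability at least $1-\delta$. In that case there is no abort, and finally $e_i\le\varepsilon/(6n)$ for every $i$. By Lemma 1, the sewn circuit has error at most $\varepsilon$.

The number of queries is
$$2^{O(k)}\sum_{r<r_*}\Big(2^r+\frac{4^r}T\Big)\Big(\log\frac n\delta+r_*-r\Big)=2^{O(k)}\Big(\frac n\varepsilon+\frac{n^2}{T\varepsilon^2}\Big)\log\frac n\delta.$$
Running the experiments and averaging their outcomes costs $2^{O(k)}n$ per query. The coefficient searches cost $2^{O(k)}n^2r_*(\log(n/\delta)+r_*)$ in total. Since $\varepsilon r_*^2=O(\log^2n)$, the time bound follows.

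If $T=1$, then $\Lambda_t=\mathcal U$. The inputs, the measurement bases and the repetition counts do not depend on the data, so all experiments can be fixed in advance. ∎

### 4.4 Learning with known light cones (Proof of Theorem 5)

To remove the logarithm, we allow some sites to fail. Lemma 4 limits how far a failure can spread in one round.

Start again from zero. Let $r_*=\lceil\log_2(378n/\varepsilon)\rceil$, $\eta_r=2^{-r}$, $\kappa=4k^{10}$ and $\beta_r=\kappa^{r-r_*}$. Use Lemma 3(b), so that the operators at site $i$ are supported in $L_i$ even after a failure. Add one rule: an update in round $r$ that would change $\hat O_{i,P}$ by more than $2\eta_r$ is rejected. This never rejects an update from error at most $\eta_r$ to error at most $\eta_r/2$.

Call $i$ *good at stage $r$* if $e_i\le\eta_r$ after $r$ rounds. Let $p_r$ be the maximum over $i$ of the probability that $i$ is not good at stage $r$. Then $p_0=0$. Lemma 4, applied conditionally on the earlier rounds, gives
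$$p_{r+1}\le k^{10}p_r+3\beta_r.$$
Since $k^{10}+3\le\kappa$, induction yields $p_r\le\kappa^{r-r_*}\le4^{r-r_*}$.

If $r$ is the last stage at which $i$ is good, the rejection rule bounds its final error by $\eta_r+2\sum_{r'\ge r}\eta_{r'}\le5\eta_r$. The final error therefore satisfies
$$\mathbb Ee_i\le\eta_{r_*}+\sum_{r<r_*}5\eta_r\,p_{r+1}\le21\eta_{r_*}.$$
By Lemma 1, the expected error of the output is at most $126n\eta_{r_*}\le\varepsilon/3$. Markov's inequality gives success probability at least $2/3$.

Round $r$ makes $2^{O(k)}(2^r+4^r/T)(r_*-r)$ queries, and these sum to the claimed bound. The remaining work is $2^{O(k)}n$ per query. ∎

## 5 Hardness for learning depth-one circuits

For $\pi\in\mathfrak S_m$ and $\eta>0$, consider the depth-one circuit on $2m$ qubits
$$U_\pi=e^{-\mathrm i\eta H_\pi},\qquad H_\pi=\sum_{i=1}^mZ_iZ_{m+\pi(i)}.$$

**Theorem 6 (Guessing a hidden matching).** *There is an absolute constant $C$ such that the following holds for all $m\ge2$ and $\eta>0$. Let $\pi$ be uniformly random. If a quantum algorithm makes $N$ queries to controlled $U_\pi^{\pm1}$ and outputs $\sigma:[m]\to[m]$, then*
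$$\mathbb E\,\big|\{i:\sigma(i)=\pi(i)\}\big|\le C(1+N\eta)\frac m{\log m}.$$

### 5.1 Sums of transpositions

In this subsection we work in an arbitrary finite-dimensional unitary representation of $\mathfrak S_m$. Transpositions $(i\,j)$ act as Hermitian unitaries. Fix $S\subseteq[m]$ with complement $\bar S$. For every $j\in[m]$, define
$$A_j=\sum_{l\in S\setminus\{j\}}(j\,l),\qquad B_j=\sum_{l\in\bar S\setminus\{j\}}(j\,l),\qquad M_j=A_j+B_j.$$
These operators have norm at most $m$. For Hermitian $X$, write $X^\pm=(|X|\pm X)/2$. Set
$$s=5m^{11/12},\qquad g(x)=\log\frac{m+s}{|x|+s}.$$

Call an operator *invariant* if it commutes with every permutation that preserves $S$. We use two observations.

- An invariant density matrix commutes with $A_i$ for $i\in S$, and with $B_j$ for $j\in\bar S$.
- If $X\ge0$ is invariant, then $\|X\|=\operatorname{Tr}(\omega X)$ for an invariant density matrix $\omega$, namely the normalized projector onto its top eigenspace.

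For a real function $h$, let $\mu(h)$ be the supremum of $\|h(X)-h(X')\|$ over Hermitian $X,X'$ of norm at most $m$ with $\|X-X'\|\le1$. Such a pair satisfies $X^2\le X'^2+2m$. The square root is operator monotone, so $|X|\le|X'|+\sqrt{2m}$, and symmetrically. Together with the resolvent identity, this gives
$$\mu(x\mapsto x^\pm)\le\sqrt{2m},\qquad\mu\big(x\mapsto(|x|+s)^{-1}\big)\le\sqrt{2m}/s^2.\tag{8}$$

**Lemma 5 (Changing the index).** *For every $j\in[m]$,*
$$\Big\|\sum_{i\in S\setminus\{j\}}h(A_i)(i\,j)-A_jh(A_j)\Big\|\le m\,\mu(h).$$
*The same holds with $\bar S$ and $B$ in place of $S$ and $A$.*

*Proof.* Conjugating $A_i$ by $(i\,j)$ gives $A_j$ if $j\in S$, and $A_j-(i\,j)$ if $j\in\bar S$. In either case $h(A_i)(i\,j)$ is within $\mu(h)$ of $(i\,j)h(A_j)$. Sum over $i$. ∎

The operators $A_i$ and $B_i$ need not be positive. The next lemma shows that they nevertheless cannot cancel by much.

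**Lemma 6 (No cancellation).** *For every $i\in S$, we have $|A_i|\le|M_i|+s$.*

*Proof.* Consider
$$\sum_{i\in S}\sum_{j\in\bar S}A_i^+\,(i\,j)\,B_j^-.$$
Summing first over $i$, Lemma 5 and (8) show that this is within $\sqrt2m^{7/2}$ of $\sum_{j\in\bar S}(A_j^+)^2B_j^-$. Summing first over $j$, the adjoint of Lemma 5 shows that it is within $\sqrt2m^{7/2}$ of $-\sum_{i\in S}A_i^+(B_i^-)^2$. Hence
$$\Big\|\sum_{i\in S}A_i^+(B_i^-)^2+\sum_{j\in\bar S}(A_j^+)^2B_j^-\Big\|\le3m^{7/2}.\tag{9}$$

For $i\in S$, put $X_i=B_i^-(A_i^+)^{1/2}$. Let $\omega$ be an invariant density matrix. It commutes with $A_i$, so
$$\operatorname{Tr}\big(\omega A_i^+(B_i^-)^2\big)=\operatorname{Tr}(\omega X_i^\dagger X_i).$$
For $j\in\bar S$ we have $B_j^-\omega\ge0$, so $\operatorname{Tr}(\omega(A_j^+)^2B_j^-)\ge0$. The operator $\sum_{i\in S}X_i^\dagger X_i$ is positive and invariant. Thus (9) implies
$$\Big\|\sum_{i\in S}X_i^\dagger X_i\Big\|\le3m^{7/2}.\tag{10}$$

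Now fix $i\in S$. For $l\in S\setminus\{i\}$ we have $X_i(i\,l)=(i\,l)X_l$. For a unit vector $v$, Cauchy–Schwarz and (10) give
$$\|B_i^-(A_i^+)^{3/2}v\|=\|X_iA_iv\|\le\sum_{l\in S}\|X_lv\|\le\sqrt3\,m^{9/4}.$$
Splitting the spectrum of $A_i^+$ at $m^{5/6}$ yields
$$\|B_i^-A_i^+\|\le m\cdot m^{5/6}+\sqrt3\,m^{9/4}m^{-5/12}\le3m^{11/6}.$$
Tensoring the representation with the sign representation negates $A_i$ and $B_i$. So also $\|B_i^+A_i^-\|\le3m^{11/6}$.

Put $P=A_i^++B_i^+$ and $Q=A_i^-+B_i^-$. Then $M_i=P-Q$, and $PQ=A_i^+B_i^-+B_i^+A_i^-$ has norm at most $6m^{11/6}$. Therefore
$$(P+Q)^2=M_i^2+2(PQ+QP)\le M_i^2+s^2.$$
Taking square roots, $|A_i|\le P+Q\le|M_i|+s$. ∎

**Lemma 7 (Second moment).** *Let $G_i=g(M_i)-g(A_i)$. Then $\big\|\sum_{i\in S}G_i^2\big\|\le5m$.*

*Proof.* The sum is positive and invariant, so it suffices to bound its expectation in an invariant density matrix $\omega$. Put $a_i=|A_i|+s$ and $b_i=|M_i|+s$, so that $G_i=\log a_i-\log b_i$.

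Fix $i\in S$. Let $E_\alpha$ and $F_\beta$ be the spectral projectors of $a_i$ and $b_i$. Because $\omega$ commutes with $a_i$, the numbers $p(\alpha,\beta)=\operatorname{Tr}(\omega E_\alpha F_\beta)$ form a probability distribution. For the same reason, any functions $\phi,\chi$ satisfy
$$\operatorname{Tr}\big(\omega\,\phi(a_i)\chi(b_i)\big)=\operatorname{Tr}\big(\omega\,\chi(b_i)\phi(a_i)\big)=\sum_{\alpha,\beta}p(\alpha,\beta)\phi(\alpha)\chi(\beta).$$
Expanding $G_i^2$ and using $u^2\le e^u+e^{-u}$, we get
$$\operatorname{Tr}(\omega G_i^2)=\sum_{\alpha,\beta}p(\alpha,\beta)\log^2\frac\alpha\beta\le\operatorname{Tr}(\omega a_ib_i^{-1})+\operatorname{Tr}(\omega a_i^{-1}b_i).\tag{11}$$

Lemma 6 gives $a_i\le2b_i$, hence $a_i^{1/2}b_i^{-1}a_i^{1/2}\le2$. The first term on the right of (11) is therefore at most $2$.

We bound the second term after summing over $i$. Let $h(x)=(|x|+s)^{-1}$. Since $(i\,j)M_i(i\,j)=M_j$,
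$$|M_i|=\operatorname{sgn}(M_i)\sum_{j\ne i}(i\,j)=\sum_{j\ne i}(i\,j)\operatorname{sgn}(M_j).$$
Consequently,
$$\sum_{i\in S}a_i^{-1}|M_i|=\sum_{j=1}^m\Big[\sum_{i\in S\setminus\{j\}}h(A_i)(i\,j)\Big]\operatorname{sgn}(M_j).$$
By Lemma 5 and (8), each bracket has norm at most $1+m\sqrt{2m}/s^2\le2$. Also $\|sa_i^{-1}\|\le1$. Thus $\|\sum_{i\in S}a_i^{-1}b_i\|\le3m$, and summing (11) over $i\in S$ gives $5m$. ∎

### 5.2 The progress measure (Proof of Theorem 6)

Purify the algorithm, and store $\pi$ in a register with basis $|\pi\rangle=|\pi(1),\dots,\pi(m)\rangle$. This register starts in the uniform superposition. The group $\mathfrak S_m$ acts on it by permuting the $m$ positions.

For $E=\{e_1,\dots,e_r\}\subseteq[m]$, define
$$\Gamma_E=\sum_{l=1}^rg\Big(\sum_{j<l}(e_j\,e_l)\Big),\qquad\Gamma=\Gamma_{[m]}=\sum_{l=1}^mg(J_l).$$
On the finitely many eigenvalues involved, $g$ agrees with a polynomial. By Fact 2, $\Gamma_E$ is then central in the algebra generated by the permutations of $E$. In particular it does not depend on the ordering of $E$. Placing $i\in S$ last gives
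$$\Gamma=\Gamma_{[m]\setminus\{i\}}+g(M_i),\qquad\Gamma_S=\Gamma_{S\setminus\{i\}}+g(A_i).\tag{12}$$

**The initial value.** Every permutation fixes the initial state, so $J_l$ has value $l-1$ on it. Since $s\ge1$,
$$\langle\Gamma\rangle_{\rm initial}=\sum_{l=1}^m\log\frac{m+s}{l-1+s}\le\log\frac{(m+1)^m}{m!}\le m.$$

**The change in one query.** Operations of the algorithm commute with $\Gamma$. A query is block diagonal in the computational basis of the algorithm's registers. On each block it is either the identity or $e^{\mp\mathrm i\eta F}$, where
$$F=\sum_ix_i\mathsf Y_i,\qquad\mathsf Y_i|\pi\rangle=y_{\pi(i)}|\pi\rangle,$$
and $x,y\in\{\pm1\}^m$ are the $Z$ values of the two halves of the queried register.

Let $S=\{i:x_i=1\}$ and $\mathsf Y_E=\sum_{i\in E}\mathsf Y_i$, so that $F=2\mathsf Y_S-\mathsf Y_{[m]}$. The operator $\mathsf Y_E$ commutes with all permutations of $E$, hence with $\Gamma_E$. The operator $\mathsf Y_i$ commutes with all permutations fixing $i$. By (12),
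$$[\Gamma,F]=2[\Gamma-\Gamma_S,\mathsf Y_S]=2\sum_{i\in S}[G_i,\mathsf Y_i].$$
For a unit vector $v$, Cauchy–Schwarz and Lemma 7 give
$$|\langle v|[\Gamma,F]|v\rangle|\le4\sum_{i\in S}\|G_iv\|\le4\sqrt m\sqrt{5m}\le9m.$$
The commutator is anti-Hermitian, so its norm is at most $9m$. This holds on every block, so one query changes $\langle\Gamma\rangle$ by at most $9m\eta$. The final state $\Psi$ therefore satisfies
$$\langle\Psi|\Gamma|\Psi\rangle\le m(1+9N\eta).\tag{13}$$

**The final value.** Let $Q_l$ project onto the event $\pi(l)=\sigma(l)$, where $\sigma$ is the content of the output register. For $j<l$, the range of $(j\,l)Q_l$ lies in the subspace where $\pi(j)=\sigma(l)$. These subspaces are orthogonal for distinct $j$, because $\pi$ is injective. Hence $\|J_lQ_l\|\le\sqrt m$.

Let $\Pi_l$ be the spectral projector of $J_l$ onto $[-s,s]$. Then $\|Q_l(I-\Pi_l)\|\le\sqrt m/s$, and so
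$$\Pr[\sigma(l)=\pi(l)]=\|Q_l\Psi\|^2\le2\|\Pi_l\Psi\|^2+2m/s^2.$$
We have $g\ge0$ on $[-m,m]$. For $m$ larger than an absolute constant, we also have $g\ge\log(m/(2s))\ge\frac1{24}\log m$ on $[-s,s]$. Thus $\Gamma\ge\frac1{24}(\log m)\sum_l\Pi_l$. By (13),
$$\sum_l\Pr[\sigma(l)=\pi(l)]\le\frac{48m(1+9N\eta)}{\log m}+m^{1/6}.$$
This proves the theorem for large $m$. The remaining values of $m$ are covered by increasing $C$. ∎

### 5.3 Unknown architecture (Proof of the lower bound in Theorem 1)

Take $m=\lfloor n/2\rfloor$ and $\eta=4\varepsilon/m$. We first show that if $\pi,\sigma\in\mathfrak S_m$ disagree in $h$ positions, then
$$\|\mathcal U_\pi-\mathcal U_\sigma\|_\diamond\ge\eta h.\tag{14}$$

By averaging, some $y\in\{\pm1\}^m$ has $y_{\pi(i)}\ne y_{\sigma(i)}$ for exactly $h'\ge h/2$ values of $i$. Put $x_i=y_{\pi(i)}$. Then $H_\pi-H_\sigma$ has eigenvalues $\pm2h'$ on the basis states with $Z$ values $(\pm x,y)$. On their equal superposition, the outputs of $U_\pi$ and $U_\sigma$ have overlap $\cos(2\eta h')$. Since $2\eta h'\le8\varepsilon\le\pi/2$, the difference of the output states has trace norm $2\sin(2\eta h')\ge\eta h$. This proves (14).

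Run a learner on $U_\pi$, and let $\sigma$ index a channel $\mathcal U_\sigma$ nearest to its output. If the learner succeeds, (14) gives $h\le2\varepsilon/\eta=m/2$. So $\sigma$ agrees with $\pi$ in at least $m/3$ positions in expectation. Theorem 6 now gives $1+N\eta\ge(\log m)/(3C)$. For large $n$ this means $N=\Omega(n\log n/\varepsilon)$. ∎

### 5.4 Known architecture (Proof of the lower bound in Theorem 2)

The following is a standard hybrid argument, applied to one coordinate.

**Proposition 1 (Single-qubit rotations).** *Let $\varepsilon\le1/12$. A $T$-coherent learner that learns every layer of single-qubit gates to error $\varepsilon$ with probability $2/3$ needs*
$$N\ge\max\left\{\frac n{96\varepsilon},\ \frac{n^2}{96^2\,T\varepsilon^2}\right\}$$
*queries, even with controlled and inverse queries.*

*Proof.* Put $\eta=16\varepsilon/n$ and $U_b=\exp(-\mathrm i\eta\sum_jb_jZ_j)$ for $b\in\{0,1\}^n$. As in (14), strings at Hamming distance $h$ give channels at distance at least $2\sin(\eta h)\ge\eta h$. A successful output therefore determines $b$ up to $n/8$ errors.

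For uniform $b$, the expected fraction of wrong bits is at most $\frac23\cdot\frac18+\frac13=\frac5{12}$. Hence there are two strings $b,b'$, differing in one bit, for which the learner's transcripts are at total variation distance at least $1/6$.

We have $\|U_b-U_{b'}\|\le\eta$. In an experiment with $t\le T$ queries, the two purified final states differ by at most $t\eta$ in norm. Its two outcome distributions $p,p'$ thus have affinity
$$\sum_o\sqrt{p(o)p'(o)}\ge1-t^2\eta^2/2\ge1-tT\eta^2/2.$$
Condition on the first outcome and induct on the remaining query budget. This shows that the affinity $\alpha$ of the full transcripts is at least $1-NT\eta^2/2$. Their squared total variation distance is at most $1-\alpha^2\le NT\eta^2$. Therefore
$$NT\ge\frac1{36\eta^2}=\Big(\frac n{96\varepsilon}\Big)^2.$$
Every $N$-query learner is $N$-coherent, which gives the other bound. ∎
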